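# APPROXIMATE NETWORK FLOWS WITH SIGNED SIDE CONSTRAINTS AND POLYNOMIALLY BOUNDED DATA IN $O(\varepsilon^{-1}S^{1+\theta})$ TIME

Claude

*Autonomous unpublished manuscript*

We show that a network flow problem with any number of linear side constraints $Ax\le d$, with coefficients of either sign, can be solved to relative accuracy $\varepsilon$ in deterministic $O(\varepsilon^{-1}S^{1+\theta})$ time. Here $S$ is the number of arcs plus the number of nonzeros of $A$, $\theta>0$ is any constant, and the data are integers polynomially bounded in $S$. The computed flow meets all supplies and arc capacities exactly and satisfies $Ax\le d+\varepsilon|A|x+\tau\mathbf 1$, for given $\varepsilon,\tau\ge S^{-O(1)}$. A bound of this form was obtained by Chen, Graur and Sidford (2025) for the mutual capacities of a multicommodity flow. We extend it to arbitrary linear coupling, with no factor for the width or the number of constraints.

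Key words: Approximation algorithm, side constraints, multicommodity flow, price-directive decomposition, backward error

**1. Introduction.** Let $B$ be the node-arc incidence matrix of a directed graph $G=(V,\mathcal A)$ without loops or isolated nodes. We study the problem

$$Bx=b,\qquad 0\le x\le u,\qquad Ax\le d. \tag{1.1}$$

The matrix $A$ has no zero rows and is otherwise arbitrary. Let $S$ be $|\mathcal A|$ plus the number of nonzeros of $A$. Throughout, the data are integers of magnitude $S^{O(1)}$, and the tolerances $\varepsilon,\tau\in(0,1)$ are at least $S^{-O(1)}$. An *$\varepsilon$-approximate solution* is a vector $\tilde x$ with

$$B\tilde x=b,\qquad 0\le\tilde x\le u,\qquad A\tilde x\le d+\varepsilon|A|\tilde x+\tau\mathbf 1, \tag{1.2}$$

where $|A|$ is taken entrywise. Apart from $\tau$, this says that $\tilde x$ becomes feasible when each coefficient of $A$ is changed by at most a fraction $\varepsilon$ of itself. This is the componentwise backward error of Oettli and Prager [16]. An objective $c^Tx$ is handled by bisection on one more row: $O(\log S)$ problems (1.1) give $c^T\tilde x\le\mathrm{opt}+\varepsilon|c|^T\tilde x+\tau$.

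Problem (1.1) has the following special cases.

1) Take $K$ disjoint copies of an $M$-arc network, and let $A$ hold the mutual capacities and a budget. This is the cost-constrained $K$-commodity flow problem of Grigoriadis and Khachiyan [9], with $S=O(KM)$. For $\tau=\varepsilon$, condition (1.2) is the usual $1+O(\varepsilon)$ guarantee.
2) Any number of further budgets and covering requirements may be added.
3) Rows with both signs express proportional flows, blending, conversion between commodities, and purchased capacity.
4) If $G$ consists of disjoint two-arc cycles, (1.1) is a general linear program in bounded nonnegative variables.

The method of [9] depends on the coupling terms being nonnegative. Each right-hand side then fixes the scale of its row, and each block can be confined in advance to that scale. A row such as $x_e\le 2x_{e'}$ has no scale until the solution is known. Nor can one treat the conservation equations as additional approximate rows, since their errors multiply along long paths.

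We first simplify the side constraints, in the manner of Itai's homologous flows [13]. Remove the upper bounds by the standard transformation to a transshipment problem. Subdivide each arc $j$ so that every nonzero $A_{ij}$ has its own arc carrying $x_j$. For each row $i$, create two nodes with supplies $d_i$ and $-d_i$, and a slack arc from the first to the second. For each $A_{ij}>0$ add a parallel arc $z_{ij}$ and require $A_{ij}x_j\le z_{ij}$. For each $A_{ij}<0$ add an opposite arc $z_{ij}$ and require $z_{ij}\le|A_{ij}|x_j$. The result has $O(S)$ arcs and the form

$$Bx=b,\qquad x\ge0,\qquad p_ex_e\le p_{e'}x_{e'}\quad\text{for }(e,e')\in\mathcal P, \tag{1.3}$$

where $\mathcal P$ is a set of disjoint pairs of arcs and the $p_e$ are positive integers. It suffices to find $\tilde x$ with

$$B\tilde x=b,\qquad \tilde x\ge0,\qquad p_e\tilde x_e\le(1+\varepsilon)p_{e'}\tilde x_{e'}+\tau\quad\text{for }(e,e')\in\mathcal P. \tag{1.4}$$

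Indeed, conservation at the new nodes then gives (1.2) with $S\tau$ in place of $\tau$.

From now on $G$ is the network of (1.3), and $S$, assumed large, is its number of arcs. We assume that (1.1) is feasible. If a run breaks the bounds proved under this assumption, or its output violates (1.2), we report infeasibility. Thus (1.3) has a polynomially bounded solution $x^*$. After dividing $b$ and $\tau$ by a number of size $S^{O(1)}$, we have

$$\mathbf 1^Tx^*\le S^{-5}. \tag{1.5}$$

**2. Results.** Fix $\theta\in(0,1]$ and put $\Gamma=\lceil S^{\theta/5}\rceil$. The notation $\tilde O(\cdot)$ hides powers of $\log S$. For a node set $Q$, let $\partial Q$ be the set of arcs with exactly one end in $Q$.

We shall generate a trajectory over a time interval $[0,T]$ and correct its average to an exact flow. Each arc reserves a capacity $\ell_e(t)$ for this correction. Conservation is replaced by sparse equations, chosen according to $\ell(t)$, whose errors can be routed within the reserved capacities.

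A *circuit* is an acyclic set of gates, each adding at most two inputs. An input is an arc or another gate. Each arc or gate $j$ thus defines a linear form $g_j(z)$ on $\mathbb R^{\mathcal A}$, with $g_e(z)=z_e$. We also attach an independent variable $X_j$ to it. An *equation* $a^TX=\beta$ has one to three nonzero coefficients, all $\pm1$. It is *valid* if it holds at $X_j=g_j(x)$ whenever $Bx=b$. Its *magnitude* is the linear form $U(z)=\sum_j|a_j|g_j(z)$. We write $\bar x_e$ and $\bar\ell_e$ for the averages of $X_e(t)$ and $\ell_e(t)$ over $[0,T]$.

Sections 4 and 3, respectively, prove the next two lemmas.

**Lemma 1.** *Let the entries of $\ell$ lie between $S^{-O(1)}$ and $S^{O(1)}$ and be reset one at a time. By creating and deleting gates and equations, one can deterministically maintain a circuit and a set of valid equations with these properties.*

*(a) The initialization and the first $r$ resets take at most $\Gamma(S+r)$ time, creations and deletions. At most $\Gamma S$ gates and equations exist at once.*

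*(b) Every gate occurs in an equation, and every variable occurs in at most $\Gamma$ equations. At most $\Gamma$ directed paths of the circuit start at any arc. A reset of $\ell_e$ deletes all gates and equations that depend on $e$.*

*(c) Let $\eta>0$, and let $N$ equations be created during $[0,T]$. Suppose that each of them satisfies*

$$\Big|\int(a^TX(t)-\beta)\,dt\Big|\le1+4\eta\int U(\ell(t))\,dt, \tag{2.1}$$

*with both integrals taken over its own lifetime. Then for every $Q\subseteq V$,*

$$\Big|\sum_{v\in Q}(B\bar x-b)_v\Big|\le4\eta\Gamma\,\bar\ell(\partial Q)+N/T. \tag{2.2}$$

**Lemma 2.** *Assume (1.5), and let $T=S^{O(1)}$ and $S^{-O(1)}\le\eta\le1/4$. In $\tilde O(\Gamma^3S/\eta)$ time one can compute positive piecewise constant $X(t)$ and $\ell(t)$, with $\tilde O(S)$ resets, such that all equations supplied by Lemma 1 satisfy (2.1), and*

$$p_e\bar x_e\le(1+3\eta)p_{e'}\bar x_{e'}+1/T\ \ \text{ for }(e,e')\in\mathcal P,\qquad \bar\ell_e\le4\bar x_e+1/T\ \ \text{ for }e\in\mathcal A. \tag{2.3}$$

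Apply the lemmas with $\eta=\varepsilon/(160\Gamma)$, and put $\mu=(N+1)/T$. Note that $N\le S^2$.

First, (2.2), (2.3) and the max-flow min-cut theorem give a vector $x'$ with $Bx'=b$ and

$$|x'_e-\bar x_e|\le\varepsilon\bar x_e/10+\mu .$$

Sets with $\partial Q=\emptyset$ cause no difficulty, since the left side of (2.2) vanishes for them. In particular $x'\ge-\mu\mathbf 1$.

Second, decompose the circulation $x^*-x'$ conformally into cycles. For each arc with $x'_e<0$, select fractions of the cycles through it, of total value $-x'_e$. Add to $x'$ the largest selected fraction of each cycle. Every coordinate of the result lies between those of $x'$ and $x^*$, and the negative coordinates have been raised to at least zero. So there is an exact nonnegative flow within $\varepsilon\bar x_e/10+(S+1)\mu$ of $\bar x_e$ on every arc.

Third, round these bounds outward to a grid that contains the entries of $b$ and has mesh between $S^{-O(1)}$ and $\mu$. One maximum flow computation finds a nonnegative flow $\tilde x$ within them, deterministically and in $S^{1+o(1)}$ time [5]. By (2.3),

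$$p_e\tilde x_e\le\frac{(1+\varepsilon/10)(1+3\eta)}{1-\varepsilon/10}\,p_{e'}\tilde x_{e'}+S^{O(1)}/T,$$

where the exponent does not depend on $T$. A sufficiently large $T=S^{O(1)}$ gives (1.4). The total time is $\tilde O(\Gamma^4S/\varepsilon)$. We have obtained

**Theorem 1.** *Fix $\theta>0$. For integer data of magnitude $S^{O(1)}$ and tolerances $\varepsilon,\tau\ge S^{-O(1)}$, a deterministic algorithm either computes a solution of (1.2) or correctly reports that (1.1) is infeasible, in $O(\varepsilon^{-1}S^{1+\theta})$ time.*

For multicommodity flows, the reduction of [9] combined with [5] takes $\varepsilon^{-2}KM^{1+o(1)}$ time. Chen, Graur and Sidford [6] lowered this to $\varepsilon^{-1}KM^{1+o(1)}$, following Sherman's work on undirected networks [19]. Theorem 1 does not improve on [6] in that case. It shows that essentially the same bound holds when arbitrary linear constraints are added, each charged only for its nonzeros.

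Additional nonnegative budgets were studied by Karger and Plotkin [14]. Kolmogorov [15] treats packing and covering rows together, using $\tilde O(K\varepsilon^{-2})$ block optimizations times the width. Without a network, Young [20] solves mixed packing and covering programs in $\tilde O(\varepsilon^{-2}S)$ time. The rate $\varepsilon^{-1}$ is attained in [1] for pure packing or covering, and in [3] at the cost of a width factor. These results do not cover rows containing both signs. General linear programming methods such as [7] do, and to high accuracy, but their time bounds for (1.1) are at least quadratic in the number of arcs.

Several ingredients below come from earlier work. Prices derived from a logarithmic potential appear in [10], lazy updates in [5, 20], and the use of a few cuts to certify a correction flow in [18]. Our damping term is a local form of the optimistic step of [17]. Section 4 uses the dynamic cut sparsifiers and the batching idea of [4], together with hierarchies obtained by removing sparse cuts, as in [8, 12].

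The proof adds three things. Damping permits prices that are accurate only to about $\sqrt\eta$. The reserved capacities are themselves priced, so that they change only $\tilde O(S)$ times whatever the value of $\varepsilon$. Finally, Lemma 3 allows errors incurred at different times to be added up.

**3. Damped prices.** We prove Lemma 2. The *columns* are the current variables $X_j$. The *rows* are inequalities $a_i^TX\le\beta_i+L_i(\ell)$, where $L_i$ is a linear form. Each row also has a form $L'_i$, used to charge the reserved capacities.

| Origin | Row | $L_i$ | $L_i'$ |
|---|---|---|---|
| pair $(e,e')$ | $p_eX_e-(1+3\eta)p_{e'}X_{e'}\le0$ | $0$ | $0$ |
| arc $e$ | $-4X_e\le-\ell_e$ | $-\ell_e$ | $-2\ell_e$ |
| equation (two rows) | $\pm a^TX\le\pm\beta+4\eta U(\ell)$ | $4\eta U$ | $2\eta U$ |

Put $X_j^*=g_j(x^*)$. Every row satisfies

$$a_i^TX^*-\beta_i+\eta\big(|a_i|^TX^*+|\beta_i|\big)\le L_i'(x^*). \tag{3.1}$$

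For the first two kinds this follows from $1+\eta\le(1-\eta)(1+3\eta)$ and $4(1-\eta)\ge2$. For the third, validity gives $a_i^TX^*=\beta_i$, and hence $|\beta_i|\le|a_i|^TX^*=U(x^*)$.

Each row has a price $y_i>0$. Each row and column has a slack $s$, and each arc has a further slack $\sigma_e$. While $X$, $y$ and $\ell$ are held fixed, these evolve by

$$\begin{aligned}
\dot s_i&=\beta_i-a_i^TX+L_i(\ell)&&\text{for a row }i,\\
\dot s_j&=\textstyle\sum_i(a_{ij}+\eta|a_{ij}|)\,y_i&&\text{for a column }j,\\
\dot\sigma_e&=-\textstyle\sum_iy_i\,\partial L_i'/\partial\ell_e&&\text{for an arc }e.
\end{aligned}\tag{3.2}$$

All slacks start at 1 when created. If the row slacks stay positive, integrating the first line gives (2.1) and (2.3). It therefore suffices to reach time $T$ with positive slacks, within the stated work and number of resets.

Let $j$ now range over both rows and columns, and let $v_j$ be the corresponding $y_j$ or $X_j$. A row and a column are *neighbors* if their coefficient is nonzero. Each $j$ has between 1 and $3\Gamma$ neighbors. Let $D_j$ be the sum of the absolute values of the terms of $\dot s_j$ in (3.2). For a row this means $D_i=|\beta_i|+|a_i|^TX+|L_i(\ell)|$. Define

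$$\rho_j=\dot s_j/D_j\in[-1,1].$$

The number $\rho_j$ does not depend on $v_j$. If $D^+$ and $D^-$ are the totals of the positive and negative terms, then $\rho_j=\tanh(\frac12\ln(D^+/D^-))$. Hence multiplying a neighbor's value by $\exp(h)$ changes $\rho_j$ by at most $|h|$.

Put

$$\varphi(s)=\ln s-1/s,\qquad\kappa=\frac1{18\Gamma},\qquad\delta=\sqrt{\kappa\eta/48},\qquad\Lambda=\ln^2S,\qquad W=\lceil C_0\Gamma\Lambda\rceil,$$

where $C_0$ is a large constant. We use the facts $\varphi'(s)\ge1/s$ and $|(\ln\varphi')'(s)|\le2/s$. The method keeps the residuals

$$\xi_j=\ln\frac{\varphi'(s_j)}{(1+\kappa\rho_j)v_j},\qquad\zeta_e=\ln\frac{W\varphi'(\sigma_e)}{\ell_e}$$

small. New rows and columns get $v_j=2$, and initially $\ell_e=2W$. There are three operations.

* *Update.* If $|\xi_j|\ge\delta$, change $v_j$ so that $|\xi_j|\le\delta/4$.
* *Reset.* This is allowed only when $|\zeta_e|\ge1/20$. Change $\ell_e$ so that $|\zeta_e|\le1/40$, and revise the rows and columns by Lemma 1.
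* *Advance.* Let $t$ increase. This is allowed only while all $|\xi_j|\le2\delta$ and all $|\zeta_e|\le1/10$.

No slack can reach zero during an advance, because its residual would become infinite.

For the analysis, let $Z(0)=0$ and $\dot Z=\sum_i(\eta|\beta_i|-\beta_i)y_i$, and define

$$\Psi=\sum_j\big(\varphi(s_j)-\delta|\xi_j|\big)+W\sum_e\varphi(\sigma_e)+Z.$$

Consider first an update of $j$. It changes $\ln v_j$ by some $h$ with $|h|\le|\xi_j|+\delta/4$. The residuals of the neighbors change by at most $3\Gamma\kappa|h|/(1-\kappa)\le|h|/5$ in total. So $\sum|\xi|$ falls by at least $\frac45|\xi_j|-\frac3{10}\delta\ge\delta/2$, and *each update raises $\Psi$ by at least $\delta^2/2$.*

Next consider an advance. Write

$$\alpha_j=v_jD_j,\qquad I=\sum_iy_i\big(|a_i|^TX+|\beta_i|\big),\qquad J=\sum_iy_i\big(L_i(\ell)-L_i'(\ell)\big).$$

By the table, $L_i-L_i'\ge\frac12\max\{|L_i|,|L_i'|\}$, and the coefficients of each $L_i'$ have one sign. Therefore

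$$\sum_e\ell_e|\dot\sigma_e|\le2J,\qquad\sum_j\alpha_j\le3I+2J. \tag{3.3}$$

The signed terms in (3.2) cancel, leaving

$$\sum_j\alpha_j\rho_j+\sum_e\ell_e\dot\sigma_e+\dot Z=\eta I+J. \tag{3.4}$$

The bounds on the residuals give

$$\varphi'(s_j)\dot s_j=\alpha_j\rho_j(1+\kappa\rho_j)\exp(\xi_j)\ge\alpha_j\big(\rho_j+\kappa\rho_j^2-4\delta|\rho_j|\big),$$

$$W\varphi'(\sigma_e)\dot\sigma_e\ge\ell_e\dot\sigma_e-\ell_e|\dot\sigma_e|/8 .$$

Sum these, and use (3.3), (3.4) and $\eta I+J/4\ge\frac\eta3\sum\alpha_j$. We get

$$\dot\Psi\ge\sum_j\alpha_j\big(\eta/3+\kappa\rho_j^2-4\delta|\rho_j|\big)-\delta\sum_j|\dot\xi_j|+J/2 .$$

Now $\eta/3+\kappa\rho_j^2\ge8\delta|\rho_j|$, and $\alpha_j|\rho_j|=v_j|\dot s_j|\ge|\dot s_j|/(2s_j)\ge|\dot\xi_j|/4$. Thus

$$\dot\Psi\ge J/2. \tag{3.5}$$

This gain pays for the resets. Since $\ell_e\ge0.9\,W/\sigma_e$, (3.3) gives $J\ge\frac W5\sum_e|\dot\zeta_e|$. Before each reset, $\zeta_e$ has moved by at least $1/40$. So the number $r$ of resets satisfies

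$$\int J\,dt\ge rW/200. \tag{3.6}$$

We now argue by induction along the run. Suppose that so far $r\le S^2$ and all slacks have stayed below $S^C$, for a constant $C$ to be fixed. Creating or deleting a row or column lowers its own contribution to $\Psi$ by at most $\Lambda$. It also changes at most $3\Gamma$ other residuals, by at most $3\kappa$ each. A reset of $\ell_e$ similarly changes the residual of the row of $e$. By Lemma 1(a), these losses total $O(\Gamma\Lambda(S+r))$. For large $C_0$, (3.5) and (3.6) show that after $n$ updates

$$\Psi\ge-O(WS)+\tfrac14\int J\,dt+n\delta^2/2. \tag{3.7}$$

For an upper bound, consider

$$Z+\sum_{\text{columns }j}X_j^*s_j+\sum_ex_e^*\sigma_e .$$

By (3.1) this does not increase during an advance. Deleting a column cannot increase it. Creating one adds $X_j^*\le\Gamma S^{-5}$, and at most $S^3$ columns have been created. Hence $Z\le1$. If $s_{\min}$ is the smallest slack of any kind, then

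$$\Psi\le O(WS\Lambda)-1/s_{\min}. \tag{3.8}$$

Comparing (3.7) with (3.8), and using (3.6), we find

$$\int J\,dt=O(WS\Lambda),\qquad r=O(S\Lambda),\qquad n=\tilde O(\Gamma^2S/\eta),\qquad s_{\min}\ge S^{-2}. \tag{3.9}$$

The last inequality bounds all $v_j$, all $\ell_e$ and all rates in (3.2) by $S^{O(1)}$, with an exponent independent of $C$. The slacks are then at most $TS^{O(1)}$. Fixing $C$ above this exponent closes the induction. It also keeps $\ell$ in the range required by Lemma 1.

It remains to schedule the operations. Each $s_j$ is stored as a linear function of $t$, and a heap holds the next time at which $|\xi_j|$ reaches $\delta$. An update then costs $\tilde O(\Gamma)$.

One price can affect many $\sigma_e$, so we pass the charges down the circuit lazily. Each row of an equation deposits $2\eta y_i$ per unit time at each of its columns. A deposit at an arc is subtracted from the recorded value of $\sigma_e$. A gate $j$ accumulates deposits in a buffer, whose *mass* is its content times $g_j(\ell)$. When the mass reaches 1, the gate passes the full content to each of its inputs and empties the buffer. Time does not advance while any mass exceeds 2. Gates about to be deleted are emptied first, from outputs toward inputs.

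Passing conserves mass, and any portion of mass is passed at most $\Gamma$ times. The total mass deposited is at most $\int J\,dt$. So there are $\tilde O(\Gamma^2S)$ passes.

A gate $j$ withholds from $e$ at most $2(\partial g_j/\partial z_e)/g_j(\ell)\le2/\ell_e$. The recorded $\sigma_e$ is therefore in error by at most $2\Gamma/\ell_e\le\sigma_e/1000$. Resetting when the recorded $|\zeta_e|$ reaches $0.07$ obeys the rules. By (3.9), the total time is $\tilde O(\Gamma^3S/\eta)$.

Finally, every threshold above leaves a margin of at least $S^{-O(1)}$, and all rates are polynomially bounded. The parameters, the values $v_j$ and $\ell_e$, and the event times can thus be taken on grids of mesh $S^{-O(1)}$. Event times are found by bisection, and $O(\log S)$-bit numbers suffice. This proves Lemma 2.

**4. Equations for flow conservation.** We use the following theorem of van den Brand et al. [4].

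*Let an undirected graph with $m$ edges and capacities in $[1,m^{O(1)}]$ undergo edge deletions. In $m^{1+o(1)}$ total time, a deterministic algorithm explicitly maintains a capacitated forest, called a sparsifier, whose nodes include the vertices of the graph. For every vertex set $Q$, the minimum cut of the forest separating $Q$ from the other vertices has capacity between $\mathrm{cap}(\partial Q)$ and $\gamma_0\,\mathrm{cap}(\partial Q)$, where $\gamma_0=m^{o(1)}$.*

An auxiliary node of a sparsifier may change sides of this minimum cut many times. Since (2.1) controls only integrals over entire lifetimes, we need nodes that can stay on one side.

**Lemma 3.** *In the same setting and time bound, one can deterministically maintain a rooted forest whose leaves are the vertices of the graph. Each forest edge $f$ has a fixed capacity between $m^{-O(1)}$ and $m^{O(1)}$. For some $\gamma=m^{o(1)}$ the following hold.*

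*(i) Over the whole run, edges enter the path from any given leaf to its root at most $\gamma$ times. These changes are reported.*

*(ii) Adjacent vertices lie in the same tree. The set $C_f$ of leaves below $f$ satisfies $\mathrm{cap}(\partial C_f)\le\mathrm{cap}(f)$.*

*(iii) Every vertex set $Q$ can be extended, by adding non-leaf nodes, to one set $Q'$ such that at all times the forest edges in $\partial Q'$ have total capacity at most $\gamma\,\mathrm{cap}(\partial Q)$.*

*Proof.* We may assume that there are $n\le2m$ vertices. Let $\lambda_j=2^j/(2n)$ for $0\le j\le h$, where $h=O(\log m)$ is chosen so that $\lambda_h/\gamma_0$ exceeds the total capacity. Put $R=(h+1)(12\lceil\log_2n\rceil+4)$.

We keep subgraphs $G^0\supseteq\dots\supseteq G^h$, all initially equal to the input, and a sparsifier for each. A deleted edge is removed from all of them. The components of $G^j$ are the *clusters of level $j$*. Each vertex has a weight $\omega(v)$, which starts at 1 and only increases.

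Each cluster is represented by a node, which remembers its cluster $C_0$ and the weights $\omega_0$ at its birth. When a cluster splits in two, a part with at least half the vertices keeps the node. The other part gets a new node. Initially and after each deletion, we apply two rules for as long as possible.

* *Cut.* For a cluster $C$ of level $j$, root its tree in the sparsifier at an $\omega$-weighted median. Suppose an edge of this tree has capacity less than $\lambda_j\omega(C')$, where $C'$ is the set of vertices beyond it. Remove the edges between $C'$ and $C\setminus C'$ from $G^j,\dots,G^h$. For each such edge $e$, add $\mathrm{cap}(e)/(R\lambda_j)$ to the weights of both ends.
* *Renew.* Suppose the current cluster $C$ of a node has $\omega(C)>2\omega_0(C_0)$ or $\omega_0(C)<\omega_0(C_0)/2$. Multiply $\omega$ on $C$ by $1+1/R$, and replace the node by a new one.

We first bound the current total weight $\Omega$. A cut adds at most $2/R$ times the weight of either of its sides. Charge the side with fewer vertices. Each vertex is charged at most $\log_2n$ times per level, so cuts add at most $2\Omega\log_2n/R$ per level.

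A renewal adds $\omega(C)/R$. If $\omega(C)>2\omega_0(C_0)$, then $\omega(C)$ is at most twice the weight that $C$ gained during the node's life. These terms sum to at most $2\Omega$ per level. Otherwise $\omega(C)\le4\omega_0(C_0\setminus C)$. A vertex splits away from a node at most $\log_2n$ times per level, so these terms sum to at most $4\Omega\log_2n$ per level. Altogether $\Omega\le n+\Omega/2$, that is, $\Omega\le2n$.

Consequently each vertex takes part in $O(R\log n)$ renewals, and it belongs to $O(\log^3m)$ nodes over the whole run.

When no rule applies, every partition $(C',C'')$ of a level-$j$ cluster satisfies

$$\mathrm{cap}(C',C'')\ge(\lambda_j/\gamma_0)\min\{\omega(C'),\omega(C'')\}. \tag{4.1}$$

This is because a cut of the sparsifier separating the two parts has one of them entirely beyond its edges. It follows that the clusters of level $h$ are singletons. No cut is ever made at level 0, since $\lambda_0\Omega/2<1$.

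Build the forest whenever no rule applies. Join each node of level $j\ge1$ to the node of the enclosing cluster of level $j-1$, by an edge of capacity $2R\lambda_j\omega_0(C_0)$. Join each vertex to its level-$h$ node by an edge whose capacity is the initial total capacity. Property (i) follows from the count of nodes above.

An edge leaving a level-$j$ cluster $C$ was cut at some level at most $j$. It therefore added at least $\mathrm{cap}(e)/(R\lambda_j)$ to $\omega(C)$. So $\mathrm{cap}(\partial C)\le R\lambda_j\omega(C)\le2R\lambda_j\omega_0(C_0)$, which proves (ii).

For (iii), look at a node's cluster at the last moment the node is in the forest. Put the node on the side of $Q$ that holds at least half the $\omega_0$-weight of that cluster. At any time when the node is in the forest, let $C^+$ be the part of its cluster $C$ on its own side, and let $C^-$ be the rest. Clusters only shrink and weights only grow, so

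$$\omega(C^+)\ge\omega_0(C_0)/4\ge\omega(C)/8. \tag{4.2}$$

For a node of level $j$, (4.1) now gives $\omega(C^-)\le8\gamma_0\,\mathrm{cap}(C^+,C^-)/\lambda_j$.

Suppose a child with cluster $D$ is on the opposite side. Then $D^+\subseteq C^-$, and by (4.2) its edge has capacity at most $16R\lambda_j\omega(D^+)$. The crossing edges just below the node thus have total capacity at most $128R\gamma_0\,\mathrm{cap}(C^+,C^-)$. Edges at leaves never cross. Summing over clusters and levels proves (iii).

As for the time, splits are detected by dynamic connectivity [11]. Each sparsifier is stored in a top tree, which finds weighted medians [2]. For each piece of the top tree and each of its boundary nodes, store the minimum over its edges of capacity minus $\lambda_j$ times the weight of the piece beyond that edge. Do this separately for edges on and off the boundary path. Exposing the median then tests the cut rule in $O(\log m)$ time.

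Only the side with fewer vertices of each cut or split is listed and scanned. There are $O(m\log^{O(1)}m)$ weight changes, and the weights have $\log^{O(1)}m$ bits. ∎

We now prove Lemma 1. Let $k=\lceil10/\theta\rceil$ and $q=\lceil S^{1/k}\rceil$, so that $qS^{o(1)}\le\Gamma$. We maintain capacitated directed graphs $H_0,\dots,H_{k+1}$. The graph $H_0$ is $G$ with capacities $\ell$, and a reset is a deletion followed by an insertion. Every arc of every $H_i$ is represented by an arc of $G$ or by a gate.

Stage $i\le k$ works in phases. Arcs of $H_i$ present at the start of a phase are *old*, and those inserted later are *new*. Once more than $q^{k-1-i}$ arcs have been inserted, a new phase begins, and all later stages restart empty. Stage $k$ therefore never retains a new arc.

Apply Lemma 3 to the old arcs, ignoring directions. We rescale the capacities and pad a nonempty graph to at least $q$ edges, so that its hypotheses hold with $\gamma=S^{o(1)}$.

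Each forest edge $f$ gives an upward arc $f^+$ and a downward arc $f^-$, both of capacity $\mathrm{cap}(f)$. The gate of $f^+$ sums the old arcs leaving $C_f$. The gate of $f^-$ sums those entering $C_f$. Each sum is a balanced binary tree of gates. Each gate has the valid equation stating that its variable equals the sum of its input variables.

Mark $f$, for the rest of its life, as soon as $C_f$ contains an end of a new arc. The graph $H_{i+1}$ consists of the new arcs and the arcs $f^\pm$ of the marked edges. In particular $H_{k+1}$ is empty.

Fix a solution $x^0$ of $Bx^0=b$ on a spanning forest, with no sign restriction. Each unmarked edge has the *balance equation*

$$X_{f^+}-X_{f^-}=g_{f^+}(x^0)-g_{f^-}(x^0). \tag{4.3}$$

Whenever the inputs of a gate change, we replace that gate and all gates and equations that depend on it. Such a replacement does not alter any graph $H_i$. The values $g_j(x^0)$ and $g_j(\ell)$ are stored at the gates.

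To see that (4.3) is valid, let $Bx=b$. We show by induction that the values $g_a(x-x^0)$ form a circulation in $H_i$. Rerouting every old arc along its forest path preserves the net outflow at each node, and puts the values $g_{f^\pm}(x-x^0)$ on the arcs $f^\pm$. If $f$ is unmarked, only old arcs cross $C_f$, so these two values are equal. This is (4.3). Dropping all such pairs leaves a circulation in $H_{i+1}$.

For (a) and (b), Lemma 3(i) shows that each insertion into $H_i$ causes at most $5\gamma$ insertions into $H_{i+1}$. So $H_i$ has at most $5\gamma q^{k-i}$ arcs and receives at most $(5\gamma)^ir$ insertions.

An old arc enters and leaves sums $O(\gamma)$ times per phase, changing $O(\log S)$ gates each time. At most $O(\gamma\log S)^{k+1}=S^{o(1)}$ circuit paths start at any variable. A phase with old arcs therefore costs $(q^{k-i}+q)S^{o(1)}$, including all replacements.

The initial phase costs $S^{1+o(1)}$. Every other such phase is preceded by at least $\max\{1,q^{k-1-i}\}$ insertions. The total cost is thus $(S+qr)S^{o(1)}$, and $S^{1+o(1)}$ gates and equations exist at once. Deleting $e$ removes it from its sums, so a reset replaces everything that depends on $e$. This proves (a) and (b).

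For (c), note that $g_a(\ell)\le\mathrm{cap}(a)$ for every arc of every $H_i$, by induction from Lemma 3(ii). Say that the equations of the two sums of $f$, and its balance equation if any, *belong to* $f$. At any time their magnitudes $U(\ell)$ total $O(\log S)\,\mathrm{cap}(f)$.

Given $Q\subseteq V$, extend it by Lemma 3(iii) through all phases of stage 0, then through all phases of stage 1, and so on. Every node ever created receives one side. The crossing capacity of $H_{i+1}$ is at most $2\gamma$ times that of $H_i$. Hence at each time $t$, the equations belonging to crossing forest edges have total magnitude at most

$$O(\log S)\sum_{i=0}^k\gamma(2\gamma)^i\,\ell(t)(\partial Q)\le\Gamma\,\ell(t)(\partial Q). \tag{4.4}$$

Give each arc $a$ of $H_i$ the value $X_a(t)-g_a(x^0)$, and let $\nu_i(t)$ be the net outflow from the extended set. Rerouting the old arcs along the forest does not change this net outflow. Replacing the rerouted totals by the values of $f^\pm$ changes it by the errors $a^TX-\beta$ of the gate equations of crossing edges. Dropping the unmarked edges changes it by the errors of the balance equations of crossing edges. What remains is $\nu_{i+1}(t)$.

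Since $\nu_{k+1}=0$, the quantity $\nu_0(t)$ is a signed sum of the errors of all equations belonging to crossing edges. The sides do not depend on time, so each equation has the same coefficient, $0$ or $\pm1$, throughout its life. We may therefore integrate equation by equation. By (2.1) and (4.4),

$$\Big|\int_0^T\nu_0(t)\,dt\Big|\le N+4\eta\Gamma\,T\,\bar\ell(\partial Q).$$

Dividing by $T$ gives (2.2). This completes the proofs of Lemma 1 and Theorem 1.

**References**

1. Z. Allen-Zhu and L. Orecchia, "Nearly linear-time packing and covering LP solvers", *Mathematical Programming* 175 (2019), pp. 307–353.
2. S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup, "Maintaining information in fully dynamic trees with top trees", *ACM Trans. Algorithms* 1 (2005), pp. 243–264.
3. D. Boob, S. Sawlani, and D. Wang, "Faster width-dependent algorithm for mixed packing and covering LPs", arXiv:1909.12387 (2019).
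4. J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva, "Almost-linear time algorithms for decremental graphs: min-cost flow from duality", *Proc. 65th FOCS* (2024).
5. J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow", *Proc. 64th FOCS* (2023).
6. L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs", arXiv:2503.24373 (2025).
7. M.B. Cohen, Y.T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time", *Proc. 51st STOC* (2019).
8. G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms", *Proc. 32nd SODA* (2021).
9. M.D. Grigoriadis and L.G. Khachiyan, "Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time", Tech. Rep. LCSR-TR-245, Rutgers University (1995).
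10. M.D. Grigoriadis and L.G. Khachiyan, "Coordination complexity of parallel price-directive decomposition", *Mathematics of Operations Research* 21 (1996), pp. 321–340.
11. J. Holm, K. de Lichtenberg, and M. Thorup, "Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity", *J. ACM* 48 (2001), pp. 723–760.
12. Y. Hua, R. Kyng, M. Probst Gutenberg, and Z. Wu, "Maintaining expander decompositions via sparse cuts", *Proc. 34th SODA* (2023).
13. A. Itai, "Two-commodity flow", *J. ACM* 25 (1978), pp. 596–611.
14. D. Karger and S. Plotkin, "Adding multiple cost constraints to combinatorial optimization problems, with applications to multicommodity flows", *Proc. 27th STOC* (1995).
15. V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow", arXiv:2611.01920 (2026).
16. W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides", *Numerische Mathematik* 6 (1964), pp. 405–409.
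17. A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences", *Advances in Neural Information Processing Systems* 26 (2013).
18. J. Sherman, "Nearly maximum flows in nearly linear time", *Proc. 54th FOCS* (2013).
19. J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow", *Proc. 49th STOC* (2017).
20. N.E. Young, "Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs", arXiv:1407.3015 (2014).
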